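# Online Non-Convex Learning: Tight Limits on What an Optimization Oracle Can Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret that can be achieved efficiently in online non-convex learning with an offline optimization oracle. Consider bounded $L$-Lipschitz losses on the unit ball of $\mathbb R^d$, a horizon $T$ subexponential in $d$, and an oracle that accepts linear perturbations and errs by $\epsilon$ per sample. The best average regret achievable with polynomially many calls is
$$\tilde\Theta\Big(\min\Big\{1,\ L\sqrt{d/T}+(L^2d\epsilon)^{1/3}\Big\}\Big).$$
Without a limit on calls, the dependence on $L$ is only logarithmic. The same rate is tight for non-convex zero-sum games. We also find the exact cost of approximation when the oracle accepts arbitrary perturbations. On $N$ actions, an offline $\alpha$-approximation gives online ratio $\alpha^k$ with about $N^{1/(k+1)}$ calls, and any better ratio needs about $N^{1/k}$ calls.

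## 1 Introduction

This paper concerns online learning when the losses need not be convex. The learner repeatedly commits to an action, sees a loss function, and tries to match the best fixed action in hindsight. Adversarial training, robust optimization and the training of generative adversarial networks all lead to problems of this kind. Even the offline problem is intractable in general. The basic question is therefore a relative one: if offline optimization is feasible, is online learning feasible too?

Hazan and Koren (2016) showed that an oracle for minimizing past losses is not enough. Agarwal, Gonen and Hazan (2019) showed that it becomes enough if it also accepts a linear perturbation. Suggala and Netrapalli (2020a) then proved that Follow the Perturbed Leader (FTPL) attains the rate $T^{-1/2}$ in this model. These results are read as a computational equivalence between online and offline learning.

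The equivalence has two costs. First, the regret is polynomial in the Lipschitz constant, which for a neural network can be exponential in the depth. Exponential weights, which uses a sampling oracle, pays only its logarithm. Second, the offline solver must be extremely accurate, with error of order $T^{-3/2}$ per sample. Heuristics and approximation algorithms have a fixed error.

We show that no efficient algorithm avoids either cost. Up to a logarithmic factor, FTPL with one call per round is optimal among algorithms making polynomially many calls, jointly in the horizon, the dimension, the Lipschitz constant and the oracle error. We then show that no richer family of perturbations repairs a fixed oracle error, and we determine the exact tradeoff between calls and approximation ratio.

## 2 Problem Setup and Main Results

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $t$ the learner plays $x_t\in\mathbb B$ and suffers $f_t(x_t)$. Each $f_t:\mathbb B\to[0,1]$ is $L$-Lipschitz in the Euclidean norm, where $L\ge1$. The regret is
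$$\mathrm{Reg}=\frac1T\sum_{t=1}^Tf_t(x_t)-\min_{x}\frac1T\sum_{t=1}^Tf_t(x).$$
Such losses are also $L$-Lipschitz in $\ell_1$, so our hard instances satisfy the assumptions of Suggala and Netrapalli (2020a).

**Oracles.** In round $t$ the learner accesses $f_1,\dots,f_{t-1}$ through two kinds of calls. A *value call* returns $f_s(x)$. An *optimization call* specifies weights $w\in\mathbb R^{t-1}$, possibly negative, and a vector $\sigma\in\mathbb R^d$. It returns a point that minimizes
$$\sum_{s<t}w_sf_s(x)-\langle\sigma,x\rangle$$
up to additive error $\epsilon\|w\|_1$. The oracle is exact when $\epsilon=0$.

An algorithm has *budget* $Q$ if it makes at most $Q$ calls in total. It may be randomized, and its other computation is unrestricted. An *instance* fixes in advance the losses and a valid answer to each possible call in each round.

**FTPL.** In round $t$, Gaussian FTPL draws a fresh $\sigma_t\sim N(0,\eta^2I)$, calls the oracle with $w=(1,\dots,1)$ and $\sigma_t$, and plays the answer.

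**Games.** Let $M:\mathbb B\times\mathbb B\to[-1,1]$ be $L$-Lipschitz in each argument. An algorithm may evaluate $M$. It may also make optimization calls as above on any finite combination of functions $M(\cdot,y_i)$, or of functions $M(x_i,\cdot)$. It submits its calls in $T$ parallel batches and outputs finitely supported mixed strategies $p,q$. Their *gap* is $\max_yM(p,y)-\min_xM(x,q)$. Here the budget bounds both the number of calls and the total number of points listed in the calls and the output.

**Approximation oracles with arbitrary perturbations.** For this model we follow the convention for approximation algorithms and use rewards $r_t:\{0,1\}^d\to[0,1]$. Put $N=2^d$ and $\mathrm{OPT}=\max_x\frac1T\sum_tr_t(x)$. Let
$$\psi(v)=\alpha v-\epsilon,\qquad 0<\alpha\le1,\quad\epsilon\ge0,$$
and let $\psi^k$ denote its $k$-th iterate. A *$\psi$-oracle* takes a convex combination $r$ of past rewards and **any** function $h:\{0,1\}^d\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. It returns $y$ with
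$$r(y)+h(y)\ \ge\ \max_x\ \{\psi(r(x))+h(x)\}.$$
Thus it handles every perturbation, regularizer and constraint exactly, and approximates only the reward. Value calls are also allowed.

### 2.1 Main Results

Define
$$\mathcal R(n)=\max\Big\{L\sqrt{n/T},\ (L^2n\epsilon)^{1/3}\Big\}.$$
Below, $d_0$ is an absolute constant.

**Theorem 1 (Linear perturbations).**

(a) Gaussian FTPL with $\eta=T\mathcal R(d)/\sqrt d$ satisfies $\mathbb E[\mathrm{Reg}]\le22\,\mathcal R(d)$, even against an adaptive adversary.

(b) Let $d\ge d_0$ and $\max\{d,T\}\le Q\le2^{d/8}$. For every algorithm with budget $Q$ there is an instance on which
$$\mathbb E[\mathrm{Reg}]\ \ge\ 2^{-10}\min\{1,\ \mathcal R(d/\ln Q)\}.$$

**Theorem 2 (Non-convex games).** Two copies of Gaussian FTPL reach expected gap at most $44\,\mathcal R(d)$ with two calls per batch. Under the conditions of Theorem 1(b), every algorithm with $T$ batches and budget $Q$ has expected gap at least $2^{-10}\min\{1,\mathcal R(d/\ln Q)\}$ on some instance.

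**Theorem 3 (Arbitrary perturbations).** Let $k\ge1$ satisfy $\psi^k(1)\ge0$, and let $0<\gamma\le1/2$.

(a) Suppose $T\ge k\gamma^{-3}\ln(N/\gamma)$. Algorithm 1 earns expected average reward at least $\psi^k(\mathrm{OPT})-8\gamma$. It makes $O(k^2N^{1/(k+1)}/\gamma)$ calls per round to a $\psi$-oracle, and evaluates rewards only at the returned points.

(b) Suppose $T\le Q\le\gamma N^{1/k}/(4kT)$. For every algorithm with budget $Q$ there is an instance with $\mathrm{OPT}=1$ on which, with probability at least $1-\gamma$, it earns exactly $\psi^k(1)$ in every round.

These theorems have three main consequences.

*Optimization is exponentially weaker than sampling.* Exponential weights has regret $O(\sqrt{d\log(LT)/T})$ with one sample per round. With an exact optimization oracle, reaching a small constant regret takes $\Omega(L^2d/\log Q)$ rounds. For $L=2^{d/20}$, sampling needs $O(d^2)$ rounds, while optimization needs $2^{\Omega(d)}$ rounds or calls.

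*High accuracy is necessary.* Keeping the rate $L\sqrt{d/T}$ requires $\epsilon=\tilde O(L\sqrt d\,T^{-3/2})$. In its dependence on $T$, this is the sufficient condition of Suggala and Netrapalli (2020a). Moreover, once $\epsilon\gtrsim(\log Q)/d$, no perturbation of any kind gives small regret. To see this, apply Theorem 3(b) with $\alpha=1$, $\gamma=1/2$, $Q$ as in Theorem 1(b), and
$$k=\min\{\lfloor1/\epsilon\rfloor,\ \lfloor d/\log_2(8Q^3)\rfloor\}.$$
The regret is $\Omega(\min\{1,\epsilon d/\log Q\})$. These instances become $2$-Lipschitz when the actions are identified with a $\frac12$-separated subset of $\mathbb B$.

*Approximation ratios do not transfer online.* Take $\epsilon=0$ and a fixed target ratio in $(\alpha^{k+1},\alpha^k]$. Up to factors polynomial in $T$ and $d$, the number of calls needed is exactly $N^{1/(k+1)}$. Preserving the offline ratio costs $\sqrt N$. For any fixed $\alpha<1$, polynomially many calls achieve no constant ratio at all.

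We close with two complements, proved in the appendix. The first shows that convex regularization does not restore a logarithmic dependence on $L$. The second shows that the barrier persists without black-box access.

**Proposition 4 (Convex regularizers).** Let the domain be $[0,1]$. Suppose the oracle exactly minimizes $\sum_sw_sf_s+h$ for any $w\ge0$ and any proper closed convex function $h$ on $[0,1]$. Let $Q\ge T$, $k=\lceil\log_2(T+1)\rceil$ and $L\ge(8kQ)^k$. Then every algorithm with budget $Q$ has expected regret at least $1/2$ on some instance. In particular, smaller regret needs $2^{\Omega(\sqrt{\log L})}$ rounds or calls.

**Proposition 5 (Explicit losses).** Assume one-way functions exist. There is a constant $C$ such that, for every polynomial-time computable $L=L(d)\in[C,2^d]$, some polynomial-time computable family of $L$-Lipschitz losses $\ell(\cdot,z):\mathbb B\to[0,1]$ has the following properties.

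- A polynomial-time algorithm answers every optimization call, for all data $z_1,\dots,z_n$, all $w\ge0$ and all $\sigma$, with $\epsilon=C/L^2$.
- Every polynomial-time learner has worst-case expected regret at least $3/4-o(1)$ at every polynomial horizon, even if it is given $z_t$ after round $t$.

## 3 Background

**Online non-convex learning.** Maillard and Munos (2010) and Krichene et al. (2015) analyze exponential weights on continuous domains. FTPL with an optimization oracle was developed for linear losses by Kalai and Vempala (2005), and extended to non-convex losses in the papers discussed above. Later work covers smooth games (Suggala and Netrapalli, 2020b) and adaptation to curvature (Charikar, Pabbaraju and Tewari, 2026). To our knowledge, the published lower bounds for this model are information-theoretic. They cannot detect oracle error or a polynomial dependence on $L$ for bounded losses.

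Gaussian perturbations are analyzed by Abernethy et al. (2014), and more recently by Buzaglo and Hazan (2026), Voitovych et al. (2026) and the preprint arXiv:2612.49037. Theorem 1(a) belongs to this line. We include it to show that Theorem 1(b) is tight.

**Oracle lower bounds.** Hazan and Koren (2016) show that an exact oracle without perturbations requires $\tilde\Theta(\sqrt N)$ time. We borrow their idea of leaders that become bad just after they are revealed. Perturbations defeat their construction by exposing future leaders, and our task is to keep those leaders hidden. The staggered offsets we use are familiar from lower bounds for parallel convex optimization (Nemirovski, 1994). Blum (1994) separated PAC learning from mistake-bound learning using one-way functions. Proposition 5 is a separation of this type in which even perturbed optimization is easy.

**Approximation algorithms.** For linear rewards, Kakade, Kalai and Ligett (2009) turn any offline approximation algorithm into an online one with the same ratio. Results for non-linear rewards require special kinds of offline algorithms (Dudík et al., 2020; Niazadeh et al., 2021). Theorem 3 settles the black-box question. Its algorithm uses random parity constraints, as in Valiant and Vazirani (1986) and Ermon et al. (2013).

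## 4 Linear Perturbations

This section proves Theorem 1(b). The proof of part (a) is in Appendix A.

All our oracle lower bounds follow one scheme. We draw a random instance and define an *ideal run*, in which calls are answered using only part of the instance's randomness. The real optimization oracle gives the ideal answer when it is valid, and an exact optimizer otherwise. The real and ideal runs agree until some ideal answer is invalid. It therefore suffices to bound failure probabilities in the ideal run, and then to fix an instance by averaging. Ties are broken lexicographically throughout.

We first sketch the construction. The good actions form $T+1$ generations. Each generation is a set of narrow bumps around a randomly shifted lattice, and generation $t$ stops being good in round $t$. The bump heights decay quadratically away from the origin, so a linear perturbation amounts to a nearest-neighbor query. In a thin lattice covering, almost every point is at nearly the full covering radius from the lattice. All generations are then nearly tied, and a tiny amount of slack lets the oracle return the one that is about to expire.

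**The construction.** Put $n=d/\ln Q$ and
$$H=2^{-9}\min\{1,\mathcal R(n)\},\qquad\delta=\frac{16H}{L}\le\frac1{32},\qquad\kappa=\frac{H}{8(T+1)}.$$
These choices ensure that
$$\theta:=\frac{\kappa+\epsilon/2}{4H\delta^2}=\frac{L^2}{2^{13}(T+1)H^2}+\frac{L^2\epsilon}{2^{11}H^3}\ \ge\ \frac{16}{n}.\tag{1}$$
Indeed, the first term is at least $16/n$ if $H\le2^{-9}L\sqrt{n/T}$, and the second is if $H\le2^{-9}(L^2n\epsilon)^{1/3}$.

Ordentlich, Regev and Weiss (2022) proved that every convex body in $\mathbb R^d$ admits a lattice covering of density $O(d^2)$. Hence for $d\ge d_0$ there is a lattice $\Lambda$ with
$$\Lambda+\delta\mathbb B=\mathbb R^d,\qquad\mathrm{vol}(\delta\mathbb B)\le d^3\,\mathrm{covol}(\Lambda).$$
Draw independent uniform shifts $u_1,\dots,u_{T+1}\in\mathbb R^d/\Lambda$, and let $\Lambda_j=\Lambda+u_j$. Every point is within $\delta$ of every $\Lambda_j$. For a fixed $x$ and $s\ge0$,
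$$\mathbb P\big(\mathrm{dist}(x,\Lambda_j)\le s\big)\le d^3(s/\delta)^d.\tag{2}$$
For $x\in\mathbb B$, define
$$b_j(x)=\Big(H-j\kappa-4H\|x\|^2-\tfrac L4\,\mathrm{dist}(x,\Lambda_j)\Big)_+ .$$
Let $\mathcal D$ be the event that the sets $\{b_j>0\}$ are pairwise disjoint.

**Lemma 6.**

(i) Each $b_j$ takes values in $[0,H]$, is $L/2$-Lipschitz, and vanishes when $\|x\|\ge1/2$. Some $z^*\in\mathbb B$ has $b_{T+1}(z^*)\ge3H/4$.

(ii) Let $J$ be a set of indices, and let $x$ be independent of $(u_j)_{j\in J}$. Then $b_j(x)=0$ for all $j\in J$, except with probability $Q^{-4}$.

(iii) $\mathbb P(\mathcal D^c)\le Q^{-3}$.

*Proof.* The range and support are immediate, and the Lipschitz constant is at most $8H+L/4\le L/2$. A point $z^*\in\Lambda_{T+1}$ of norm at most $\delta$ has $b_{T+1}(z^*)\ge H(7/8-4\delta^2)\ge3H/4$.

If $b_j(x)>0$ then $\mathrm{dist}(x,\Lambda_j)<\delta/4$. Since $2^{-d}\le Q^{-8}$, inequality (2) bounds the probability in (ii) by $(T+1)Q^3Q^{-16}\le Q^{-4}$.

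If $b_i$ and $b_j$ are positive at a common point, then $\mathrm{dist}(u_i,\Lambda_j)<\delta/2$, because $\Lambda$ is a lattice. This has probability at most $Q^{-5}$, and there are at most $Q^2$ pairs. ∎

The next lemma says that the oracle can ignore all future generations.

**Lemma 7 (Shielding).** Fix $t\le T$, the shifts $u_1,\dots,u_t$, reals $a_1,\dots,a_{t-1},W$, and $\sigma\in\mathbb R^d$. Let
$$\tilde\Phi(x)=\sum_{j<t}a_jb_j(x)+Wb_t(x)+\langle\sigma,x\rangle,\qquad\Phi(x)=\tilde\Phi(x)+W\sum_{j>t}b_j(x),$$
and let $\tilde x$ maximize $\tilde\Phi$ over $\mathbb B$. The probability over $u_{t+1},\dots,u_{T+1}$ that $\mathcal D$ holds and $\Phi(\tilde x)<\max\Phi-\epsilon|W|/2$ is at most $Q^{-4}$.

*Proof.* If $W\le0$, then $\Phi\le\tilde\Phi$ everywhere. By Lemma 6(ii), equality holds at $\tilde x$ except with probability $Q^{-4}$, and then $\tilde x$ maximizes $\Phi$.

If $W>0$, rescale so that $W=1$, and assume $\mathcal D$. We have $\Phi(\tilde x)\ge\max\tilde\Phi$. It therefore suffices to show $\Phi(x)\le\max\tilde\Phi+\epsilon/2$ at every $x$ with $b_j(x)>0$ for some $j>t$. At such a point, $\Phi(x)=b_j(x)+\langle\sigma,x\rangle$.

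If $\|\sigma\|\ge2H$, then
$$\Phi(x)\le H+\|\sigma\|/2\le\|\sigma\|=\tilde\Phi(\sigma/\|\sigma\|),$$
as required.

Otherwise put $c=\sigma/(8H)$, so that $\|c\|<1/4$. Let $A=H+4H\|c\|^2$ and $D_j=\mathrm{dist}(c,\Lambda_j)\le\delta$. Completing the square gives
$$\Phi(x)=A-j\kappa-4H\|x-c\|^2-\tfrac L4\,\mathrm{dist}(x,\Lambda_j)\ \le\ A-j\kappa-4HD_j^2.\tag{3}$$
The inequality is clear if $s=\|x-c\|\ge D_j$. If $s<D_j$, it follows from
$$4H(D_j^2-s^2)\le8H\delta(D_j-s)\le\tfrac L4\,\mathrm{dist}(x,\Lambda_j).$$

Now choose $z\in\Lambda_t$ within $\delta$ of $c$. Then $\|z\|\le9/32$, so $b_t(z)>0$, and all other $b_i$ vanish at $z$. Hence
$$\max\tilde\Phi\ge\tilde\Phi(z)\ge A-t\kappa-4H\delta^2.\tag{4}$$
By (3) and (4), failure requires $4H(\delta^2-D_j^2)>\kappa+\epsilon/2$ for some $j>t$. Equivalently, $D_j^2<(1-\theta)\delta^2$. By (2) and (1), this has probability at most
$$Td^3e^{-\theta d/2}\le Q^4Q^{-8}=Q^{-4}.\qquad∎$$

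**Proof of Theorem 1(b).** Let
$$f_t=1-\max_{j>t}b_j.$$
These losses are $L$-Lipschitz and take values in $[1-H,1]$. On $\mathcal D$ the maximum equals the sum.

In round $t$, each $b_j$ with $j\ge t$ appears in every past loss. So on $\mathcal D$, the negated objective of a call $(w,\sigma)$ equals a constant plus the function $\Phi$ of Lemma 7, with
$$a_j=\sum_{s<j}w_s,\qquad W=\sum_{s<t}w_s,\qquad|W|\le\|w\|_1.$$
The ideal run answers this call with $\tilde x$. It answers value calls as if $b_j=0$ for all $j>t$.

Through round $t$, including the choice of $x_t$, the ideal run depends only on $u_1,\dots,u_t$ and the learner's coins. By Lemmas 6 and 7, the following all hold except with probability $Q^{-3}+(Q+T)Q^{-4}\le1/4$:

- the event $\mathcal D$ occurs;
- every ideal answer is valid;
- $f_t(x_t)=1$ for every $t$.

The point $z^*$ has loss at most $1-3H/4$ in every round. The regret is thus at least $3H/4$ on this event, and at least $-H/4$ always. Its expectation is at least $H/2$. ∎

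## 5 Non-Convex Games

We now prove Theorem 2. For the upper bound, let both players run FTPL and output their empirical distributions. The gap equals the sum of their regrets. The proof of Theorem 1(a) does not use the range of the losses, so it applies to both.

For the lower bound, keep the construction of Section 4 and write $b=\sum_jb_j$. On $\mathcal D$, define
$$M(x,y)=b(y)-\sum_ic_i(y)\,b_i(x),\qquad c_i(y)=1+\frac1H\sum_j\mathrm{sgn}(i-j)\,b_j(y),$$
where $\mathrm{sgn}(0)=0$. Off $\mathcal D$, set $M=0$.

This game is antisymmetric, so calls for the second player are calls for the first with negated weights. On $\mathcal D$ we have $c_i(y)\in[0,2]$, and the sum over $i$ equals the maximum of its terms. Thus $M$ is $L$-Lipschitz in each argument and $|M|\le2H$.

Suppose $b_j(y)=0$ for all $j\ge t$. Then $c_i(y)=1+b(y)/H$ for every $i\ge t$. The negated objective of a call that lists only such points is therefore a constant plus a function $\Phi$ as in Lemma 7, with $|W|\le2\|w\|_1$.

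In batch $t$, the ideal run treats every listed point as if $b_j$ vanished there for all $j\ge t$. It answers value calls accordingly, and answers optimization calls with $\tilde x$. By induction, the calls of batch $t$ depend only on $u_1,\dots,u_{t-1}$ and the algorithm's coins. The output is independent of $u_{T+1}$.

Apply Lemmas 6 and 7. Except with probability $3Q^{-3}\le1/4$, the event $\mathcal D$ holds, all ideal answers are valid, and $b_{T+1}$ vanishes on the supports of $p$ and $q$. Every $y$ in these supports then satisfies
$$-M(z^*,y)=b(z^*)-b(y)\Big(1-\frac{b(z^*)}H\Big)\ge2b(z^*)-H\ge H/2.$$
By antisymmetry, the gap is at least $H$. Since gaps are non-negative, the expected gap is at least $3H/4$. ∎

## 6 Arbitrary Perturbations

This section proves Theorem 3. The algorithm builds a nested chain of random subsets. It handicaps each action by one application of $\psi$ for every subset that the action misses. We show that an approximate oracle can list all near-leaders of the handicapped problem.

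Let
$$B=2^{\lceil d/(k+1)\rceil},\qquad m=\lceil(k+1)B/\gamma\rceil,\qquad\tau=\gamma/k,\qquad G_j(v)=\psi^j(v)-j\tau.$$
Each $G_j$ is affine and strictly increasing. For $v\ge0$ and $j\ge1$,
$$G_j(v)=G_{j-1}(\psi(v))-\tau\le G_{j-1}(v)\le v.\tag{5}$$

**Algorithm 1.** Play arbitrarily while $t-1<\gamma T$. In each later round, let $\bar r$ be the average of the past rewards, and do the following.

1. Put $S_k=\{0,1\}^d$. For $j=k,\dots,1$, obtain $S_{j-1}$ from $S_j$ by imposing $\log_2B$ independent uniformly random affine equations over $\mathbb F_2$. Let $j(x)=\min\{j:x\in S_j\}$ and $G(x)=G_{j(x)}(\bar r(x))$.
2. For each $j=0,\dots,k$, call the oracle on $\bar r$ up to $m$ times, stopping if $S_j$ is exhausted. In each call, let $h$ be $0$ on the points of $S_j$ not yet returned for this $j$, and $-\infty$ elsewhere.
3. Play one of the returned points, choosing $x$ with probability proportional to $\exp(\gamma(t-1)G(x))$.

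**Lemma 8.** With probability at least $1-\gamma$, step 2 returns every $x$ with $G(x)>\max G-\tau$.

*Proof.* Suppose such an $x$ is missed, and let $j=j(x)$. If $j=0$, then $|S_0|>m$. Since $\mathbb E|S_0|=N/B^k\le B$, this has probability at most $B/m$.

If $j\ge1$, the oracle returned $m$ distinct points of $S_j$, each with average reward at least $\psi(\bar r(x))$. On the other hand, (5) shows that every $z\in S_{j-1}$ satisfies
$$G_{j-1}(\bar r(z))\le G(z)<G(x)+\tau=G_{j-1}(\psi(\bar r(x))).$$
Hence $\bar r(z)<\psi(\bar r(x))$. So none of the $m$ best points of $S_j$ lies in $S_{j-1}$.

Given $S_j$, these $m$ points lie in $S_{j-1}$ pairwise independently, each with probability $1/B$. By Chebyshev's inequality, all are absent with probability at most $B/m$. A union bound over $j$ finishes the proof. ∎

**Proof of Theorem 3(a).** Fix any chain of sets and define $g_t(x)=G_{j(x)}(r_t(x))$. By (5), $G_k(r_t(x))\le g_t(x)\le r_t(x)$. Since $\psi^k(1)\ge0$, these values lie in $[-2,1]$.

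Let $p_t\propto\exp(\gamma\sum_{s<t}g_s)$. Exponential weights with rate $\gamma$, on rewards in an interval of length $3$, has cumulative regret at most $(\ln N)/\gamma+9\gamma T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore
$$\frac1T\sum_t\langle p_t,r_t\rangle\ge G_k(\mathrm{OPT})-\frac{\ln N}{\gamma T}-\frac{9\gamma}8\ge\psi^k(\mathrm{OPT})-4\gamma.$$
This holds for every chain, so it also holds in expectation when the chain is redrawn each round.

Because $G_j$ is affine, step 3 samples from $p_t$ conditioned on the returned points. When $t-1\ge\gamma T$, the $p_t$-mass of $\{G\le\max G-\tau\}$ is at most $Ne^{-\gamma^2T\tau}\le\gamma$. By Lemma 8, each such round loses at most $2\gamma$ in expectation relative to $p_t$. There are at most $2\gamma T$ earlier rounds. The total deficit is at most $8\gamma$. ∎

**Proof of Theorem 3(b).** For $0\le i\le k$, put $v_i=\psi^i(1)$ and $\pi_i=N^{i/k-1}$. Then $1=v_0\ge\dots\ge v_k\ge0$.

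For $1\le t\le T$ and $1\le i<k$, let $Z_{t,i}$ contain each action independently with probability $\pi_i$. Let $Z_{T+1,0}=\{x^*\}$ for a uniformly random action $x^*$. All these sets are independent. The *label* of $x$ is the lexicographically first pair $(t,i)$ with $x\in Z_{t,i}$, if there is one. Define
$$r_s(x)=\begin{cases}v_i&\text{if $x$ has label $(t,i)$ with $t>s$,}\\ v_k&\text{otherwise.}\end{cases}$$

*The ideal run.* In round $t$, call $Z_{t',i}$ *earlier* if $t'<t$ and *later* if $t'>t$. Let $U_t$ be the set of actions in no earlier set. Outside $U_t$, all rewards are determined by the earlier sets.

To answer a value call at $x$, test whether $x\in Z_{t,i}$ for each $i$, and assume that $x$ is in no later set.

To answer an optimization call $(r,h)$, order $U_t$ by decreasing $h$. For each $1\le i<k$, test points in this order until the first member $z_i$ of $Z_{t,i}$ is found or $U_t$ is exhausted. Let $z_k$ be the first point in the order. Give $z_i$ the score $v_i+h(z_i)$, and give each $x\notin U_t$ the score $r(x)+h(x)$. Return a point of highest score. Since $r(z_i)\ge v_i$, no score exceeds the true objective value.

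*Validity.* The answer is valid if, for every $x$, some score is at least $\psi(r(x))+h(x)$. There are four cases.

- If $x\notin U_t$, its own score suffices.
- If $x$ has no label, the score of $z_k$ suffices.
- If $x$ has label $(t,i)$, the score of $z_i$ suffices.
- If $x$ has label $(t',i)$ with $t'>t$, then $\psi(r(x))=v_{i+1}$. The score of $z_{i+1}$ suffices, provided $z_{i+1}$ exists and precedes $x$.

For $i<k$, let $I_{t,i}$ be the set of points tested for membership in $Z_{t,i}$ during round $t$. Let $I_{t,k}$ consist of that round's points $z_k$. An optimization answer can thus be invalid only if some $I_{t,i+1}$ meets a later set $Z_{t',i}$.

Each first test of a point for $Z_{t,i}$ succeeds with probability $\pi_i$, independently of the past. Each call produces at most one new success for each $i$. Hence
$$\sum_t\mathbb E|I_{t,i}|\le Q/\pi_i.$$
This also holds for $i=k$, since $\pi_k=1$. The ideal run through round $t$ is independent of the later sets. So the probability of any invalid optimization answer is at most
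$$\sum_{i=0}^{k-1}\frac Q{\pi_{i+1}}\cdot T\pi_i=kTQN^{-1/k}.$$

A point that is played or evaluated lies in a later set with probability at most $kTN^{-1/k}$. The same bound holds for the event that $x^*$ lies in some other set. All failures together have probability at most
$$kT(2Q+T+1)N^{-1/k}\le\gamma.$$
If none occurs, the two runs agree, $x^*$ earns $1$ in every round, and the learner earns $v_k$ in every round. ∎

## 7 Conclusion

We determined the optimal regret of oracle-efficient online non-convex learning, and the corresponding rate for zero-sum games. The reduction from online to offline learning necessarily pays polynomially for the Lipschitz constant under linear perturbations. It also needs an offline error that vanishes with the dimension, whatever perturbations are used.

Three questions remain open. The bounds in Theorems 1 and 2 differ by a factor of at most $O(\sqrt{\log Q})$, which matters for very large budgets. For general convex regularizers, our lower bound is superpolynomial in $\log L$ but not polynomial in $L$. Finally, our hard losses are not smooth, and we have not determined the rates for smooth losses.

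## Appendix A: Proof of Theorem 1(a)

**Lemma 9.** Let $F$ be continuous on $\mathbb B$, and let $\sigma\sim N(0,\eta^2I)$. Let $\bar x$ minimize $F_\sigma=F-\langle\sigma,\cdot\rangle$. For $\lambda>0$, put
$$\Delta_\lambda=\max_x\big\{\lambda\|x-\bar x\|-F_\sigma(x)+F_\sigma(\bar x)\big\}.$$
Then $\mathbb E\Delta_\lambda\le4\lambda^2\sqrt d/\eta$.

*Proof.* The function $V(\sigma)=-\min F_\sigma$ is $1$-Lipschitz. Define
$$g(v)=V(\sigma+v)-V(\sigma)-\langle v,\bar x\rangle=\max_x\big\{\langle v,x-\bar x\rangle-F_\sigma(x)+F_\sigma(\bar x)\big\}\ge0.$$
Let $x$ attain $\Delta_\lambda$, and let $Z\sim N(0,I)$ be independent of $\sigma$. With probability greater than $1/8$, we have $\langle Z,x-\bar x\rangle\ge\|x-\bar x\|$, and then $g(\lambda Z)\ge\Delta_\lambda$. Hence
$$\mathbb E\Delta_\lambda\le8\,\mathbb Eg(\lambda Z)=8\,\mathbb E\Big[V\big(\sqrt{\eta^2+\lambda^2}\,Z\big)-V(\eta Z)\Big]\le8\cdot\frac{\lambda^2}{2\eta}\sqrt d.\qquad∎$$

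Let $\bar x_t(\sigma)$ be the exact perturbed leader in round $t$, and apply the lemma to $F=\sum_{s<t}f_s$.

The oracle errs by at most $\epsilon T$, so $\|x_t-\bar x_t(\sigma_t)\|\le(\epsilon T+\Delta_\lambda)/\lambda$. Optimizing over $\lambda$ gives
$$\mathbb E\|x_t-\bar x_t(\sigma_t)\|\le4\big(\epsilon T\sqrt d/\eta\big)^{1/2}.$$

Given the past, $\sigma_t$ is independent of $f_t$. In $\mathbb Ef_t(\bar x_t(\sigma_t))$ we may therefore replace $\sigma_t$ by a single copy $\sigma$ that is independent of the whole interaction. For this common $\sigma$, optimality of $\bar x_{t+1}$ gives
$$F_\sigma(\bar x_{t+1})-F_\sigma(\bar x_t)\le f_t(\bar x_t)-f_t(\bar x_{t+1})\le L\|\bar x_{t+1}-\bar x_t\|.$$
It follows that $L\|\bar x_{t+1}-\bar x_t\|\le\Delta_{2L}$.

The be-the-leader inequality (Kalai and Vempala, 2005), with $-\langle\sigma,\cdot\rangle$ as an initial loss, states that
$$\sum_tf_t(\bar x_{t+1})-\min_x\sum_tf_t(x)\le2\|\sigma\|.$$
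Write $\rho=\mathcal R(d)$, so that $\eta=\rho T/\sqrt d$. Combining the three estimates yields
$$\mathbb E[\mathrm{Reg}]\le2\rho+\frac{16L^2d}{\rho T}+4L\sqrt{\epsilon d/\rho}\le22\rho.\qquad∎$$

## Appendix B: Proof of Proposition 4

Let $K=8kQ$. Identify $[K]^k$, in lexicographic order, with an equally spaced grid from $0$ to $1$. For each binary string $\beta$ of length less than $k$, draw an independent uniform *mark* $m_\beta\in[K]$.

The *rank* of a grid point $a$ is the integer with binary expansion $\beta_1\dots\beta_k$, where $\beta_i=1$ exactly when $a_i=m_{\beta_1\dots\beta_{i-1}}$. Let $f_t(a)=1$ if $a$ has rank less than $t$, and $f_t(a)=0$ otherwise. Interpolate linearly between grid points. These losses are $K^k$-Lipschitz, and the point of rank $2^k-1\ge T$ always has loss $0$.

In round $t$, write $n=t-1$, with binary expansion $n_1\dots n_k$. Call $m_\beta$ *visible* if the $k$-bit integer $\beta10\dots0$ is at most $n$. Define *ideal ranks* and ideal losses by treating all other marks as never matched. Every ideal rank is at most $n$.

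A rank can first depart from the ideal rank only at a position $i$ where $n_i=0$ and the preceding bits are $n_1\dots n_{i-1}$. For such an $i$, an *$i$-block* is a maximal set of grid points that share $a_1,\dots,a_i$ and have these preceding ideal bits. Each block is contiguous. Each also contains a point of ideal rank $n$, obtained by matching the visible marks at the later positions where $n$ has a one.

The points of ideal rank $n$ divide $[0,1]$ into closed intervals. Fix one such interval $I$. Any block that meets $I$ contains an endpoint of $I$, so at most two $i$-blocks meet $I$ for each $i$. Hence all grid points of $I$ have their ideal ranks, except with probability $2k/K$ over the invisible marks. Call $I$ *clean* in that case.

The ideal run answers value calls using the ideal losses. For an optimization call, it takes an interval $I$ containing a minimizer of $h$, and minimizes the ideal objective over $I$. If $I$ is clean, this answer is a true global minimizer, for three reasons:

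- The true and ideal losses agree on $I$.
- Each endpoint of $I$ other than $0$ and $1$ has zero loss in all past rounds.
- Beyond these endpoints, $h$ does not decrease, and the weighted losses are non-negative.

A value call in a clean interval is also answered correctly. A play in a clean interval has loss $1$, since all ranks there are less than $t$.

The ideal run through round $t$ is independent of the invisible marks. So all intervals involved are clean, except with probability $2k(Q+T)/K\le1/2$. The regret is then $1$, and it is never negative. ∎

## Appendix C: Proof of Proposition 5

We use two standard facts. One-way functions yield signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990). There are efficiently encodable binary codes $\mathcal C$ of length $d$ and constant rate that are efficiently decodable from $\mu d$ errors, for a constant $\mu>0$ (Justesen, 1972). Real arithmetic below is carried out to polynomially many bits, with errors absorbed into $C$.

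A *token* is a triple $\omega=(pk,j,\mathrm{sig})$, where $\mathrm{sig}$ is a valid signature of the index $j$ under the key $pk$. Choose a security parameter $d^{\Omega(1)}$ for which tokens fit into messages of $\mathcal C$. Put $\delta=4/(\sqrt\mu L)$, which is at most $1/4$ when $C$ is large. Define
$$\Lambda_\omega=\frac\delta{\sqrt d}\big(\mathcal C(\omega)+2\mathbb Z^d\big),\qquad b_\omega(x)=\Big(1-4\|x\|^2-\tfrac L2\,\mathrm{dist}(x,\Lambda_\omega)\Big)_+.$$
Every point is within $\delta$ of $\Lambda_\omega$, and a nearest point is found by rounding.

If $b_\omega(x)>0$, then rounding $\sqrt d\,x/\delta$ and reducing modulo $2$ gives $\mathcal C(\omega)$ with fewer than $\mu d$ errors. So $\omega$ is unique and can be computed from $x$.

For a token $z$, let $\ell(x,z)=1-\max_\omega b_\omega(x)$, where $\omega$ ranges over tokens with the same key as $z$ and an index at least as large. If $z$ is not a token, let $\ell(\cdot,z)=1$. These losses are efficiently computable and $L$-Lipschitz for $L\ge16$.

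*Offline optimization.* We must maximize
$$\Phi(x)=\sum_iw_i(1-\ell(x,z_i))+\langle\sigma,x\rangle.$$
One candidate is $\sigma/\|\sigma\|$, or any point if $\sigma=0$. Its value is at least $\|\sigma\|$.

For each key whose tokens in the data have total weight $W>\|\sigma\|/2$, add one more candidate. Let $\omega$ be that key's token of largest index in the data, and take the point of $\Lambda_\omega$ nearest to $c=\sigma/(8W)$. Its value is at least $W+4W\|c\|^2-4W\delta^2$.

Now consider any $x$. If every $b_\omega(x)$ is zero, then $\Phi(x)\le\|\sigma\|$. Otherwise $\|x\|\le1/2$, and $x$ determines a single key, of total weight $W$. Then
$$\Phi(x)\le W(1-4\|x\|^2)+\langle\sigma,x\rangle.$$
This is at most $\|\sigma\|$ if $W\le\|\sigma\|/2$, and at most $W+4W\|c\|^2$ otherwise. So the best candidate has error at most $4\delta^2\|w\|_1=O(\|w\|_1/L^2)$.

*Online learning.* Draw a key pair, and let $z_t$ be a token with index $t$. If $\ell(x_t,z_t)<1$, then $x_t$ decodes to a signature on an index at least $t$. The learner has seen signatures only on smaller indices, so this is a forgery and has negligible probability. The point of $\Lambda_{z_T}$ nearest to the origin has loss at most $4\delta^2\le1/4$ in every round. ∎
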